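# Counterfactual Variance and the Price of Learning a Representation for Individualized Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep kernel methods for treatment effects use the posterior variance of unobserved outcomes to measure the damage done by selection bias. Existing guarantees either fix the representation or assume bounded density ratios. We compare the minimax error $R^*$ of a model whose representation must be learned with the largest counterfactual variance $V^*$ of any representation in that model. For every treatment assignment and every target population, we prove $V^*\lesssim R^*\lesssim (V^*\mathcal G)^{2/3}$, where $\mathcal G$ is the Gaussian width of the candidate units. No overlap term appears, the units may be networks of any depth, and the exponent $2/3$ is sharp. Under overlap, $R^*/V^*$ is at most of order $\sqrt{\log N}$ for any $N$ units, however correlated, and convex programming attains this bound. Under weak overlap, $R^*/V^*$ can exceed every power of $\log N$. Selection bias thus creates a cost of learning the representation that no Gaussian process prior on the model detects.

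## 1 Introduction

Estimating an individual's treatment effect requires predicting an outcome that was never recorded. In observational data the people who received a treatment can differ greatly from those who did not, so this prediction is partly an extrapolation. How far it can be trusted depends jointly on the assignment of treatments and on the outcome model.

Zhang, Bellot and van der Schaar (2020) proposed to capture both with one number. Their method, DKLITE, places a Bayesian linear layer on a learned representation and computes the posterior variance of the counterfactual outcomes. Their generalization bound contains this variance, but it also contains the largest density ratio between the treatment groups, and it treats the representation as given. This leaves open whether the counterfactual variance alone controls the error once the representation has to be learned.

For a known representation, the posterior variance bounds the error of the posterior mean. The largest variance $V^*$ over a model therefore bounds the error of an oracle who is told the representation, and we call $R^*/V^*$ the *price of learning the representation*. Experience with $\ell_1$-constrained regression suggests that choosing among $N$ units should cost a power of $\log N$. We show that this is true under overlap and false in general.

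We make three **contributions**:

1. We prove upper and lower bounds on the minimax error in terms of the counterfactual variance, with no assumption on the treatment assignment and with a sharp exponent (Theorem 1).
2. Under overlap, we give an algorithm that pays a price of order $\sqrt{\log N}$. It is minimax up to this factor for every collection of units and every set of covariates (Theorem 2).
3. We construct studies in which every covariate value occurs in both groups, yet the price is at least $(\log N)^{c\log\log N}$ (Theorem 3).

### 1.1 Related work

Posterior variance was used as a regularizer by Alaa and van der Schaar (2017) and by Jean et al. (2018). For a fixed kernel the model is an ellipsoid, and Gaussian priors determine the minimax error up to constants under any covariate shift (Pathak et al., 2024). Juditsky and Nemirovski (2018) obtain this up to logarithms for sets defined by quadratic constraints. A learned representation produces an $\ell_1$ ball, which those results do not cover.

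For a scalar target and a convex model, a one-dimensional subproblem is already hardest up to a constant (Donoho, 1994). Larger prices for scalar targets require nonconvex models (Cai and Low, 2004). For general targets in convex models, Chen et al. (2024) give upper and lower bounds on sample complexity that differ by a log covering number. The two sides of our Theorem 1 differ by the square root of a log covering number. Our estimator there is a variant of the polyhedral estimate of Juditsky and Nemirovski (2020).

Comparing a model with its hardest subproblem goes back to Donoho et al. (1990), and the factor $\sqrt{\log N}$ for orthogonal units appears in Donoho and Johnstone (1994). When the loss and the data use the same norm, local entropy determines the minimax rate (Neykov, 2023), and efficient estimators are known for certain bodies of type 2 (Neykov, 2025). The proof of Theorem 2 combines the optimal design argument of Kiefer and Wolfowitz (1960) with the observation that removing a subspace improves the Lasso's slow rate (Dalalyan et al., 2017). Its lower bound is related to the comparison of widths and entropy by Li and Siegel (2024).

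Our hard instances borrow axis-parallel low-degree tests (Babai et al., 1991) and the local consistency constraints of linear programming decoding (Feldman et al., 2005).

## 2 ITE problem formulation

**Set up.** We observe $n$ individuals with covariates $x_i$, treatments $t_i\in\{0,1\}$ and outcomes $Y_i$. We condition on the covariates and treatments, which are arbitrary. Write $f_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\tau=f_1-f_0$.

Let $\psi_1,\dots,\psi_N$ be real functions of the covariates, called *units*. They may be, for example, all networks of a given architecture with weights on a grid. Put
$$\mathcal F=\Big\{\sum_j\theta_j\psi_j:\ \sum_j|\theta_j|\le1\Big\}.$$

**Assumption 1** (Outcome model). *$Y_i=f_{t_i}(x_i)+\xi_i$, where $f_0,f_1\in\mathcal F$ and the $\xi_i$ are independent standard Gaussian variables.*

This is the regression form of consistency and ignorability. It does not include overlap.

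**Objective.** Let $Q$ be a known target population under which the units are square integrable. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$. The minimax precision in estimating heterogeneous effects (PEHE) is
$$R^*=\inf_{\hat\tau}\ \sup_{f_0,f_1\in\mathcal F}\ \mathbb E\|\hat\tau-\tau\|^2 .$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants. A representation of any dimension $m$ is *admissible* if
$$\phi(x)=\sum_j v_j\psi_j(x),\qquad v_j\in\mathbb R^m,\qquad \sum_j|v_j|\le1 .$$
Then $\mathcal F$ consists exactly of the functions $w^\top\phi$ with $\phi$ admissible and $|w|\le1$. As in DKLITE, give the two arms independent heads $w_t\sim\mathcal N(0,I)$. The posterior variance of $f_t(x)$ is
$$\sigma_t^2(x)=\phi(x)^\top(I+G_t)^{-1}\phi(x),\qquad G_t=\sum_{i:\,t_i=t}\phi(x_i)\phi(x_i)^\top .$$
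Define
$$V_t(\phi)=\mathbb E_Q\,\sigma_t^2,\qquad V(\phi)=V_0(\phi)+V_1(\phi),\qquad V^*=\sup_{\phi\text{ admissible}}V(\phi).$$
We call $V(\phi)$ the *counterfactual variance*. When $Q$ is the pooled sample, it is a weighted sum of the factual and counterfactual variance terms of Zhang et al. (2020).

Two quantities measure the size of the model, and neither depends on the treatments. The first is the Gaussian width $\mathcal G=\mathbb E\max_j|g_j|$, where $g$ is a centered Gaussian vector with $\mathbb E g_jg_l=\langle\psi_j,\psi_l\rangle$. The second is $k(r)=1+\log M(r)$. Here $M(r)$ is the largest number of functions in $\{f\in\mathcal F:\|f\|=r\}$ at pairwise distances greater than $r/4$, and $M(r)=1$ if this set is empty.

## 3 Intuition and theoretical results

Suppose that $\phi$ is known and $|w_t|\le1$, and let $\Omega=(I+G_t)^{-1}$. The error of the posterior mean of $w_t$ has second moment matrix $\Omega(w_tw_t^\top+G_t)\Omega\preceq\Omega$. An oracle who knows $\phi$ therefore has expected PEHE at most $2V(\phi)\le2V^*$. The question is how much is lost without the oracle.

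**Toy example** - *One responsive subgroup.* Take $N$ covariate values, each observed once in each arm, with $Q$ uniform and $\psi_j=\alpha\mathbf 1\{x=j\}$. The posterior variance at $j$ is at most $s^2/(1+s^2)\le s/2$, where $s=\alpha|v_j|$. Hence $V^*\le\alpha/N$. For $\alpha=\sqrt{\log N}$, Fano's inequality shows that the responsive subgroup cannot be located, so $R^*$ has order $\alpha^2/N$. The gap arises because a Gaussian prior must divide its budget among the candidates, while the truth can spend all of it on one.

### 3.1 Generalization bounds

**Theorem 1.** *Under Assumption 1, the following hold for all covariates, treatments, units and target populations.*

*(a) $R^*\ge cV^*$.*

*(b) If $r^2>18\,V^*\sqrt{k(r)}$, then $R^*\le96\,r^2$.*

*(c) Consequently,*
$$c\,V^*\ \le\ R^*\ \le\ C\,(V^*\mathcal G)^{2/3}.$$

Selection bias enters only through $V^*$. Along any sequence of studies with bounded $\mathcal G$, consistent estimation is possible if and only if $V^*\to0$.

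For example, let the units be ReLU networks of depth $L$ without biases, with layers of Frobenius norm at most one and inputs $|x|\le1$. Their Rademacher complexity on $s$ points is at most $C\sqrt{L/s}$ (Golowich et al., 2018). The central limit theorem then gives $\mathcal G\le C\sqrt L$, so
$$c\,V^*\le R^*\le C\,L^{1/3}(V^*)^{2/3},$$
whatever the widths, the input dimension and the treatment assignment.

#### 3.1.1 Why the largest variance?

The smallest variance cannot bound the error. Multiplying $\phi$ by a small constant preserves admissibility and invertibility, and sends $V(\phi)$ to zero. Minimizing the variance may be a useful preference among representations, but a guarantee for the model has to account for those that were not selected.

Restricting the supremum to admissible representations loses little. Let $f=w^\top\phi$ be any centered Gaussian prior on the span of the units. Let $\theta(w)$ be a coefficient vector of $f$ with least $\ell_1$ norm, and suppose that $\mathbb E\|\theta(w)\|_1^2\le1$. Setting $v_j=\mathbb E[\theta_j(w)w]$ gives $\phi=\sum_jv_j\psi_j$. By inequality (A1) of the Appendix,
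$$\sum_j|v_j|\le\mathbb E\Big[\|\theta(w)\|_1\max_{j:\,v_j\ne0}\frac{|w^\top v_j|}{|v_j|}\Big]\le2\sqrt{\log 2N}.$$
Since $V(a\phi)\le a^2V(\phi)$ for $a\ge1$, every such prior has counterfactual variance at most $4V^*\log 2N$.

### 3.2 What does overlap buy?

In Theorem 1(b) the price is the square root of the entropy of the whole model. Overlap reduces it to the square root of the entropy of a single unit.

**Assumption 2** (Overlap). *$Q$ is the empirical distribution of $x_1,\dots,x_n$. For some $\eta>0$, both arms $t$ and every $f$ in the span of the units,*
$$\sum_{i:\,t_i=t}f(x_i)^2\ge\eta n\|f\|^2 .$$

This holds if, at each covariate value, each arm contains at least a fraction $\eta$ of the individuals.

**Theorem 2.** *Under Assumptions 1 and 2, the estimator of Section 4.1 satisfies*
$$\sup_{f_0,f_1\in\mathcal F}\mathbb E\|\hat\tau-\tau\|^2\le C\Big(\frac1\eta+\sqrt{\frac{\log 2N}{\eta}}\Big)V^* .$$

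No incoherence or restricted eigenvalue condition is imposed on the units. By Theorem 1(a), the estimator is minimax up to the displayed factor.

Since $V^*$ already reflects the treatment assignment, one might expect that $\eta$ could be removed at the cost of further logarithms. It can be removed when $Q$ is a single individual, because then $k(r)\le1+\log2$ in Theorem 1(b). For a population it cannot.

**Theorem 3.** *Let $h\ge1$ and $D\ge3^h$ be integers. There is a study satisfying Assumption 1 in which the units are bounded by one, $Q$ is the empirical distribution, every covariate value occurs in both arms, and*
$$\frac{R^*}{V^*}\ge\frac{D^{h/2}}{144\,h},\qquad \log N\le Ch3^hD\log D,\qquad \log n\le Ch3^h\log D .$$
*In particular:*

*(a) For every positive integer $A$, there are $\delta>0$ and studies with $n\to\infty$ such that $R^*\ge n^{\delta}(\log N)^A\,V^*$.*

*(b) There are studies with $N\to\infty$ such that $R^*\ge(\log nN)^{c\log\log nN}\,V^*$.*

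By Section 3.1.1, conclusions (a) and (b) persist if $V^*$ is replaced by the largest variance of any Gaussian prior considered there. The same construction shows that our upper bounds are attained.

**Proposition 4.** *There are studies satisfying Assumptions 1 and 2, with $\eta=1/2$ and $N\to\infty$, in which*
$$R^*\ge c\sqrt{\log N}\,V^*\qquad\text{and}\qquad R^*\ge c\,(V^*\mathcal G)^{2/3}.$$
*No bound of the form $R^*\le C(V^*)^a\mathcal G^{2-2a}$ holds with $2/3<a\le1$.*

## 4 Algorithms

Both estimators fit the arms separately and return $\hat\tau=\hat f_1-\hat f_0$. Fix an arm $t$. Let $Y$ be its vector of outcomes and let $Af=(f(x_i))_{i:\,t_i=t}$.

**Prediction without overlap.** Given $r$, put $k=k(r)$. If no function in $\mathcal F$ has norm $r$, return zero. Otherwise take a largest separated family $b_1,\dots,b_{M(r)}$ as in the definition of $M(r)$. The compact convex cells
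$$Z_l=\{f\in\mathcal F:\|f-b_l\|\le r/4\}$$
cover $\{f\in\mathcal F:\|f\|=r\}$. Let $Z$ be their union, and let $W$ attain
$$\gamma=\max_{W\succeq0,\ \operatorname{tr}W\le1}\ \min_{f\in Z}\ (Af)^\top(W+I/k)(Af).\tag{1}$$
For each $l$, let $u_l$ minimize $u^\top(W+I/k)u$ over $u\in AZ_l$. These vectors are nonzero under the hypothesis of Theorem 1(b). Define the seminorm and the estimator
$$\nu(u)^2=u^\top Wu+\frac1k\max_l\frac{(u^\top u_l)^2}{|u_l|^2},\qquad \hat f_t\in\arg\min_{f\in\mathcal F}\nu(Y-Af).\tag{2}$$
The construction enumerates a cover, so it is not efficient in general.

### 4.1 Learning the kernel under overlap

Let $H$ be the span of the units in $L^2(Q)$. If $\max_j\|\psi_j\|^2\le1/n$, return zero. Otherwise proceed as follows.

**Maximizing uncertainty.** For a probability vector $p$, let $S_p=\sum_jp_j\,\psi_j\otimes\psi_j$, an operator on $H$. For $m=1,2,\dots$, set $\lambda=m/n$ and solve the concave program
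$$\max_p\ \log\det(\lambda I+S_p).\tag{3}$$
At the maximizer put $K=S_p(\lambda I+S_p)^{-1}$. Stop at the first $m$ with $\operatorname{tr}K\le m$. This happens for some $m\le n$, since $\operatorname{tr}K\le\dim H\le n$.

**Prediction model.** Let $\tilde f\in H$ be the least squares fit to arm $t$. Return
$$\hat f_t=K\tilde f+\Pi\big((I-K)\tilde f\big),\tag{4}$$
where $\Pi$ is the projection onto the convex set $(I-K)\mathcal F$. The first term is a kernel ridge smoother, and the second is a Lasso on what the smoother leaves out.

## 5 Hard instances

The toy example has one hard alternative per unit. We now use selection bias to obtain far more alternatives than units. Many treated individuals are placed where they verify linear identities among the coefficients, and few are placed where the target population lives. The identities are satisfied by the words of a large error-correcting code, and they force every Gaussian posterior to divide its budget as in the toy example.

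**Grid.** Fix $h$ and $D\ge3^h$. Put
$$\Lambda=D^{h+6},\qquad\Lambda_j=\Lambda^{3^{j-1}},\qquad P_j=\Lambda_1\cdots\Lambda_j,\qquad P_0=1,\qquad P=P_h .$$
These choices give
$$\Lambda_j=\Lambda P_{j-1}^2.\tag{5}$$
Choose a prime $q\in[\Lambda_h,2\Lambda_h]$ and sets $E_j\subseteq\mathbb F_q$ of size $\Lambda_j$. The grid is $E_1\times\dots\times E_h$. A *$j$-line* is obtained by fixing all coordinates except the $j$th, so there are $P/\Lambda_j$ of them. A *label* is a univariate polynomial over $\mathbb F_q$ of degree less than $D$. Put $k=\lfloor D^h\log q\rfloor$ and $\alpha=1/(4hP)$.

**Units.** The covariate values are triples $(z,a,j)$, with $z$ in the grid, $a\in\mathbb F_q$ and $1\le j\le h$. We call them *targets* if $j=1$ and *checks* otherwise. There is one unit for each pair $(U,g)$ of a line and a label. Given coefficients $\theta_{U,g}$, let $U_j(z)$ be the $j$-line through $z$ and set
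$$y_j(z,a)=\frac{hP}{\Lambda_j}\sum_{g:\,g(z_j)=a}\theta_{U_j(z),g}.\tag{6}$$
The units are defined by requiring that $f=\sum\theta_{U,g}\psi_{U,g}$ take the values
$$f(z,a,1)=\alpha\,y_1(z,a),\qquad f(z,a,j)=\alpha\,\big(y_j(z,a)-y_1(z,a)\big)\quad(j\ge2).$$
Each unit is bounded by one.

**Data.** Each check has $n_2=64h^4P^4\Lambda^2$ individuals in each arm. Each target has $n_1=kh^2P$ treated individuals and $n_0=2hqk\,n_2$ controls.

The side lengths grow quickly because an $\ell_1$ budget can be concentrated on one slice of the grid. Identity (5) makes the lines within that slice long enough to compensate.

## 6 Discussion

The counterfactual variance, maximized over representations, determines whether treatment effects can be learned in models of bounded Gaussian width, and it bounds the minimax error on both sides without overlap. With overlap it gives the minimax error up to $\sqrt{\log N}$. Under weak overlap it can understate the error by more than any power of $\log N$.

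We have not determined the largest possible price as a function of $N$. Theorem 3 gives $(\log N)^{c\log\log N}$, and we do not know whether the price is always $N^{o(1)}$. The units in that theorem are built for the purpose, and the price for the full family of ReLU neurons remains open. We also do not know whether the bound of Theorem 1 can be attained efficiently.

## Appendix

We use two elementary inequalities. For standard Gaussian variables $g_1,\dots,g_M$ with any dependence, Jensen's inequality and $\mathbb Ee^{g_l^2/4}=\sqrt2$ give
$$\mathbb E\max_lg_l^2\le4\log(\sqrt2M).\tag{A1}$$
For $G\succeq0$ and real $b$, completing a square gives
$$(I+G)^{-1}\succeq2bI-b^2(I+G).\tag{A2}$$

### Appendix 1: Proof of Theorem 1

**Part (a).** Fix an admissible $\phi$, and draw $f_t=w_t^\top\phi$ from the prior. The coefficients of $f_t$ have $\ell_1$ norm $\sum_j|w_t^\top v_j|$, whose second moment is at most one. Hence both functions lie in $6\mathcal F$ except with probability $2/36$.

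Given the data, $\tau$ is Gaussian with total variance $V(\phi)$ in $L^2(Q)$. For any estimator, possibly randomized, $X=\|\hat\tau-\tau\|^2$ is therefore conditionally the squared norm of a Gaussian vector. Its conditional moments satisfy $\mathbb EX\ge V(\phi)$ and $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge V(\phi)/2$ with probability at least $1/12$. The worst-case risk over $6\mathcal F$ is thus at least
$$\Big(\frac1{12}-\frac1{18}\Big)\frac{V(\phi)}2=\frac{V(\phi)}{72}.$$
An estimator for $\mathcal F$ gives one for $6\mathcal F$ with $36$ times the risk: divide the outcomes by six, add independent noise to restore unit variance, and multiply the estimate by six. So $R^*\ge V(\phi)/2592$.

**Part (b).** If no function in $\mathcal F$ has norm $r$, then by convexity all have smaller norm, and $\hat\tau=0$ has risk at most $4r^2$. Otherwise fix an arm and use the notation of Section 4.

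*Step 1: the value of (1) exceeds one.* Suppose that $\gamma\le1$. The objective in (1) is affine in $W$ and in the matrix $(Af)(Af)^\top$. The convex hull of these matrices over $f\in Z$ is compact. The minimax theorem therefore gives a distribution $\mu$ on $Z$ for which $\Sigma=\mathbb E_\mu(Af)(Af)^\top$ satisfies
$$\lambda_{\max}(\Sigma)+\operatorname{tr}\Sigma/k\le1.$$
In particular, $\Sigma\preceq I$ and $\mathbb E_\mu|Af|^2\le k$.

Let $m=\lceil\sqrt k\rceil$. Draw $f^1,\dots,f^m$ independently from $\mu$, and put $\phi=(f^1,\dots,f^m)/m$. This representation is admissible, because the Euclidean norm of each $v_j$ is at most its $\ell_1$ norm. We have $V_t(\phi)=\operatorname{tr}B(I+G)^{-1}$, where
$$B_{il}=\langle f^i,f^l\rangle/m^2,\qquad G_{il}=(Af^i)^\top(Af^l)/m^2 .$$
Let $s=\mathbb E_\mu\|f\|^2$, so that $\mathbb E\operatorname{tr}B=s/m$. On $Z$ we have $3r/4\le\|f\|\le5r/4$. Hence $s\ge9r^2/16$ and $\|f\|^2\le3s$, which gives
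$$\mathbb E_\mu\|f\|^2|Af|^2\le3sm^2.$$
Let $(e_a)$ be an orthonormal basis of the span of the units in $L^2(Q)$. Then
$$\mathbb E\big[\langle f^1,f^2\rangle(Af^1)^\top(Af^2)\big]=\sum_a\big|\mathbb E_\mu[\langle f,e_a\rangle Af]\big|^2\le\sum_a\mathbb E_\mu\langle f,e_a\rangle^2=s,$$
by Cauchy–Schwarz and $\Sigma\preceq I$. Summing the diagonal and off-diagonal terms,
$$\mathbb E\operatorname{tr}BG\le m^{-4}(3sm^3+sm^2)\le4s/m .$$
Now (A2) with $b=1/5$, together with $m\le2\sqrt k$, gives
$$V^*\ge\mathbb EV_t(\phi)\ge\frac{s}{5m}\ge\frac{r^2}{18\sqrt k}.$$
This contradicts the hypothesis, so $\gamma>1$.

*Step 2: $\nu(Af)\ge1$ for all $f\in Z$.* Write $\langle u,u'\rangle_*=u^\top(W+I/k)u'$, with norm $|\cdot|_*$. Step 1 gives $|u_l|_*>1$. Since $u_l$ minimizes this norm on the convex set $AZ_l$, every $u\in AZ_l$ satisfies
$$|u_l|_*^2\le\langle u,u_l\rangle_*=u^\top Wu_l+\frac{u^\top u_l}{\sqrt k\,|u_l|}\cdot\frac{|u_l|}{\sqrt k}\le\nu(u)\,|u_l|_* .$$
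The last inequality is Cauchy–Schwarz, and the claim follows.

*Step 3: the risk of (2).* By (A1), $\mathbb E\nu(\xi)^2\le1+4=5$. Let $\Delta=(\hat f_t-f_t)/2$, which belongs to $\mathcal F$. The definition of $\hat f_t$ and the triangle inequality give $\nu(A\Delta)\le\nu(\xi)$. If $\|\Delta\|>r$, then $r\Delta/\|\Delta\|\in Z$, so Step 2 gives $\|\Delta\|\le r\nu(\xi)$. Hence
$$\mathbb E\|\hat f_t-f_t\|^2\le4r^2\big(1+\mathbb E\nu(\xi)^2\big)\le24r^2 .$$
Combining the two arms gives $R^*\le96r^2$.

**Part (c).** Sudakov's inequality (Vershynin, 2018, Section 7.4) states that $M$ centered jointly Gaussian variables at pairwise $L^2$ distances at least $\epsilon$ have expected maximum at least $c\epsilon\sqrt{\log M}$. It gives $r\sqrt{\log M(r)}\le C\mathcal G$. If $\mathcal F$ contains a function of norm $r$, then also $r\le C\mathcal G$, so $\sqrt{k(r)}\le C_1\mathcal G/r$ for an absolute constant $C_1$. For every $r$ with $r^3>18C_1V^*\mathcal G$, either part (b) applies or all functions in $\mathcal F$ have norm below $r$. In both cases $R^*\le96r^2$. ∎

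### Appendix 2: Proof of Theorem 2

Since $Q$ is the empirical distribution, $G_t\preceq nB$ for every representation, where $B=\mathbb E_Q\phi\phi^\top$. Therefore
$$V(\phi)\ge\frac2n\operatorname{tr}\big[nB(I+nB)^{-1}\big].\tag{7}$$
Let $\rho=\max_j\|\psi_j\|$. Taking a single unit in (7) gives $V^*\ge\min(\rho^2,1/n)$. If $\rho^2\le1/n$, the zero estimator has risk at most $4\rho^2\le4V^*$. Assume from now on that $\rho^2>1/n$.

For any $\lambda$, let $p$ maximize (3) and put $d=\operatorname{tr}K$. The partial derivatives of (3) have $p$-average $d$, so optimality gives
$$\langle\psi_j,(\lambda I+S_p)^{-1}\psi_j\rangle\le d\quad\text{for all }j,\text{ with equality if }p_j>0.\tag{8}$$

*Step 1: the stopping index satisfies $m/n\le3V^*$.* For $m=1$ this follows from $V^*\ge1/n$. Otherwise consider the preceding round $l=m-1$, in which $\lambda=l/n$ and $d>l$. Draw indices $j_1,\dots,j_l$ independently from that round's $p$, and put $\phi=(\psi_{j_1},\dots,\psi_{j_l})/l$.

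Let $X$ be the Gram matrix of the functions $d^{-1/2}(\lambda I+S_p)^{-1/2}\psi_{j_i}$. Since $(\lambda I+S_p)^{-1}\preceq I/\lambda$ and $\lambda d\ge l^2/n$, we have $X\preceq nB$. By (8), $X$ has unit diagonal. Also $\operatorname{tr}K^2\le d$, so
$$\mathbb E\operatorname{tr}X^2=l+l(l-1)\frac{\operatorname{tr}K^2}{d^2}\le2l .$$
Inequality (A2) with $b=1/3$ gives $\mathbb E\operatorname{tr}X(I+X)^{-1}\ge l/3$. This trace is increasing in $X$, so (7) yields $V^*\ge2l/(3n)\ge m/(3n)$.

*Step 2: the risk of (4).* Use the operator $K$ from the final round. By (8),
$$\|(I-K)\psi_j\|^2=\lambda^2\langle\psi_j,(\lambda I+S_p)^{-2}\psi_j\rangle\le\lambda d\le m^2/n .$$
By Assumption 2, $\tilde f=f_t+\zeta$, where $\zeta$ is centered Gaussian with covariance at most $I/(\eta n)$. Hence $\mathbb E\|K\zeta\|^2\le m/(\eta n)$.

Let $\Delta=\Pi((I-K)\tilde f)-(I-K)f_t$. The optimality condition for a convex projection, and the inclusion $\Delta\in2(I-K)\mathcal F$, give
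$$\|\Delta\|^2\le\langle(I-K)\zeta,\Delta\rangle\le2\max_j\big|\langle(I-K)\zeta,(I-K)\psi_j\rangle\big| .$$
Each variable in the maximum has variance at most $m^2/(\eta n^2)$. By (A1),
$$\mathbb E\|\Delta\|^2\le\frac{4m}{n}\sqrt{\frac{\log2N}{\eta}} .$$
Since $\hat f_t-f_t=K\zeta+\Delta$, Step 1 completes the proof. ∎

### Appendix 3: Proofs of Theorem 3 and Proposition 4

We use the study of Section 5. The targets contribute $\kappa P^{-1}\sum_{z,a}y_1(z,a)^2$ to $\|f\|^2$, where
$$\kappa=\frac{(n_0+n_1)\alpha^2P}{n}\ge\frac{\alpha^2}{2q}.$$
The inequality holds because the $Pq$ targets contain at least half of the individuals. We also have $n_1\alpha^2P=k/16$.

**Lemma 5.** *$R^*\ge\kappa/8$.*

*Proof.* Let $F$ be one of the $q^{D^h}$ polynomials over $\mathbb F_q$ in $h$ variables with degree less than $D$ in each variable. For every $j$ and every $j$-line $U$, give coefficient $\Lambda_j/(hP)$ to the label obtained by restricting $F$ to $U$, and zero to all other labels. These coefficients sum to one, so they define a function $f_F\in\mathcal F$. By (6), $y_j(z,a)=\mathbf 1\{F(z)=a\}$ for every $j$. Thus $f_F$ vanishes at all checks.

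By induction on the number of variables, two distinct such polynomials agree on at most a fraction $\sum_jD/\Lambda_j\le1/2$ of the grid. Hence $\|f_F-f_{F'}\|^2\ge\kappa$ whenever $F\ne F'$.

Take $f_0=0$ and $f_1=f_F$, with $F$ uniform. The Kullback–Leibler divergence of each resulting law from pure noise is $n_1\alpha^2P/2=k/32$. By Fano's inequality, any guess of $F$ is wrong with probability at least $1-(k/32+\log2)/k\ge1/2$. Rounding an estimate to the nearest $f_F$ shows that its squared error is at least $\kappa/4$ with probability at least $1/2$. ∎

We next bound the variance. Fix an admissible representation with vectors $v_{U,g}$, and let $\Omega=(I+G_1)^{-1}$. For a $j$-line $U$ define
$$u_{U,g}=\frac{hP}{\Lambda_j}\,\Omega^{1/2}v_{U,g},\qquad \mathfrak m(U)=\sum_g|u_{U,g}|,\qquad\Gamma_U=\sum_gu_{U,g}u_{U,g}^\top .$$
We call $\mathfrak m(U)$ the *mass* of $U$. Since $\Omega\preceq I$, the average mass of the $j$-lines is at most $h$, and every mass is at most $hP$. Put
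$$\mathbf y_j(z,a)=\sum_{g:\,g(z_j)=a}u_{U_j(z),g},\qquad B^j_z=\sum_a\mathbf y_j(z,a)\mathbf y_j(z,a)^\top .$$
Write $B_z=B_z^1$, and let $\Gamma$ be the average of $B_z$ over the grid.

The targets contribute exactly $\kappa\operatorname{tr}\Gamma$ to $V_1(\phi)$. The treated individuals at the targets contribute $(k/16)\Gamma$ to the matrix $\Omega^{1/2}G_1\Omega^{1/2}$, which is at most $I$. Therefore
$$\Gamma\preceq(16/k)\,I .\tag{9}$$
Below, $\|\cdot\|_{\rm tr}$ denotes the trace norm.

**Lemma 6.** *For every $j$-line $U$,*
$$\operatorname*{avg}_{z\in U}\|B_z-\Gamma_U\|_{\rm tr}\le\frac{D\,\mathfrak m(U)^2}{\Lambda_j}+\frac1\Lambda .$$

*Proof.* For $z\in U$,
$$B_z^j-\Gamma_U=\sum_{g\ne g'}\mathbf 1\{g(z_j)=g'(z_j)\}\,u_{U,g}u_{U,g'}^\top .$$
Distinct labels agree at fewer than $D$ points. The trace norm of this matrix therefore averages to at most $D\mathfrak m(U)^2/\Lambda_j$ over $U$.

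It remains to compare $B_z^j$ with $B_z$ for $j\ge2$. A covariate value observed $s$ times in an arm has posterior variance at most $1/s$ in that arm. At the check $(z,a,j)$ this reads $\alpha^2|\mathbf y_j(z,a)-\mathbf y_1(z,a)|^2\le1/n_2$. So $|\mathbf y_j-\mathbf y_1|\le1/(2hP\Lambda)$, and
$$\|B_z^j-B_z\|_{\rm tr}\le\sum_a|\mathbf y_j-\mathbf y_1|\big(|\mathbf y_j|+|\mathbf y_1|\big)\le\frac{2hP}{2hP\Lambda}=\frac1\Lambda.\qquad∎$$

The next lemma shows that a single line of small mass accounts for almost all of $\Gamma$.

**Lemma 7.** *There is a line $U$ with $\mathfrak m(U)\le2h$ and $\|\Gamma-\Gamma_U\|_{\rm tr}\le1/\sqrt k$.*

*Proof.* A *$j$-slice* is a subset of the grid obtained by fixing the first $j-1$ coordinates. Put $\epsilon=(4h^2D+1)/\Lambda$, and define $e_{h+1}=0$ and $e_j=3e_{j+1}+\epsilon$. We show by downward induction on $j$ that every $j$-slice $S$ has a matrix $\Gamma^S$ with
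$$\operatorname*{avg}_{z\in S}\|B_z-\Gamma^S\|_{\rm tr}\le e_j.\tag{10}$$
For $j=h+1$ the slice is a single point $z$, and we take $\Gamma^S=B_z$.

Let $j\le h$. The $j$-lines inside $S$ partition it and form a fraction $1/P_{j-1}$ of all $j$-lines. Their average mass is therefore at most $hP_{j-1}$, and at least half of them have mass at most $2hP_{j-1}$.

Let $S(z)$ be the $(j+1)$-slice containing $z$. By induction, $\|B_z-\Gamma^{S(z)}\|_{\rm tr}$ averages to at most $e_{j+1}$ over $S$. So some $j$-line $U\subseteq S$ satisfies both
$$\mathfrak m(U)\le2hP_{j-1}\qquad\text{and}\qquad\operatorname*{avg}_{z\in U}\|B_z-\Gamma^{S(z)}\|_{\rm tr}\le2e_{j+1}.$$
By Lemma 6 and (5), $\|B_z-\Gamma_U\|_{\rm tr}$ averages to at most $\epsilon$ over $U$. The line $U$ meets every $(j+1)$-slice $S'\subseteq S$ exactly once. Hence
$$\operatorname*{avg}_{S'\subseteq S}\|\Gamma^{S'}-\Gamma_U\|_{\rm tr}\le2e_{j+1}+\epsilon .$$
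Applying the induction hypothesis once more gives (10) with $\Gamma^S=\Gamma_U$.

For $j=1$ the slice is the whole grid, and the chosen line has mass at most $2h$. Thus $\|\Gamma-\Gamma_U\|_{\rm tr}\le e_1$. Since $h^2\le3^h\le D$,
$$e_1\le3^h\epsilon/2\le D^4/\Lambda=D^{-h-2}.$$
Finally, $\log q\le3^h(h+6)\log D\le D^5$, so $\sqrt k\le D^{(h+5)/2}\le D^{h+2}$. ∎

**Proof of Theorem 3.** Take the line $U$ of Lemma 7. Let $J$ be the orthogonal projection onto the span of those $u_{U,g}$ with norm at least $4/\sqrt k$. Its rank is at most $h\sqrt k/2$, so (9) gives $\operatorname{tr}J\Gamma\le8h/\sqrt k$. The remaining vectors have squared norms summing to at most $8h/\sqrt k$, so $\operatorname{tr}(I-J)\Gamma\le(8h+1)/\sqrt k$. Therefore
$$\operatorname{tr}\Gamma\le(16h+1)/\sqrt k .\tag{11}$$

The other contributions to $V(\phi)$ come from the checks in both arms and from the targets in the control arm. In each of these cases the arm contains at least half of the individuals at that covariate value, so the contribution is at most $2/n$. Their total is at most
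$$4hPq/n\le4h/n_0\le\kappa/\sqrt k .$$
Since $\phi$ was arbitrary, $V^*\le18h\kappa/\sqrt k$. Lemma 5 now gives
$$\frac{R^*}{V^*}\ge\frac{\sqrt k}{144h}\ge\frac{D^{h/2}}{144h}.$$

We have $N\le hPq^D$. The logarithms of $P$, $q$, $k$ and $\Lambda$ are all at most $Ch3^h\log D$. This gives the stated bounds on $\log N$ and $\log n$.

For (a), fix $h=2A+4$ and let $D\to\infty$. Eventually $R^*/V^*\ge D(\log N)^A$, and $D\ge n^\delta$ for some $\delta>0$ depending only on $A$. For (b), take $D=3^h$ and let $h\to\infty$. Then $\log\log nN\le Ch$, while $\log(R^*/V^*)\ge ch^2$. ∎

**Proof of Proposition 4.** Take $h=1$ in Section 5, but set $n_0=n_1$. There are no checks, Assumption 2 holds with $\eta=1/2$, and $k=\lfloor\log N\rfloor$. Lemma 5 is unchanged, and (11) now applies to both arms. Hence
$$R^*\ge\kappa/8,\qquad V^*\le34\kappa/\sqrt k .$$
Every unit has squared norm $\kappa$, so (A1) gives $\mathcal G\le C\sqrt{\kappa k}$. Both stated inequalities follow. For $2/3<a\le1$,
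$$(V^*)^a\mathcal G^{2-2a}\le C\kappa\,k^{1-3a/2},$$
which is $o(R^*)$ as $D\to\infty$. ∎
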